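# Soft QoS Support in Wireless Networks with Sharp Channel-Independent Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Utility-based power control with soft QoS support is known to approach feasible SIR targets once a penalty parameter $\alpha$ exceeds a threshold that depends on the channel. For linear interference and best-effort costs of at most logarithmic growth at zero SIR, we show that one explicit $\alpha$ bounds the shortfall on all channels. The growth condition is necessary if some user has no target. For logarithmic costs, disjoint user classes and feasible targets, we find the worst-case ratio of SIR to target exactly whenever it exceeds $1/e$. We also bound the excess SIR, which necessarily depends on the channel.**

## I. Introduction

A wireless network often carries two kinds of traffic. QoS users need a prescribed signal-to-interference ratio (SIR), and best-effort users share whatever is left. If the SIR targets are imposed as constraints, the power control problem has no solution when fading makes them infeasible. Stańczak, Feistel, Boche and Wiczanowski [1] therefore proposed *soft* QoS support, in which the targets enter the objective through an $\alpha$-fair penalty. A journal version appeared as [2]. We quote statements from [1].

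Their main result [1, Prop. 4] concerns a fixed channel with individual power constraints. It has two parts, each valid for any $\epsilon>0$ and all $\alpha$ above an unspecified threshold $\alpha(\epsilon,\mathbf V)$, where $\mathbf V$ is the gain matrix. First, if a positive power vector meets the targets, each QoS user obtains at least $1-\epsilon$ times its target. Second, if $\mathbf V$ is irreducible, a pure QoS user obtains at most $1+\epsilon$ times its target.

The dependence on $\mathbf V$ matters because $\alpha$ is normally fixed before the channel is known. This difficulty is pointed out in [1, Sec. IV-A]. Compactness does not resolve it: gains and noise levels are unbounded, and the Lagrange multipliers of the targets can diverge near the boundary of feasibility.

This paper removes the dependence from the first part and determines the best possible guarantee. Let $a_{\min}$ be the smallest normalized weight of a QoS user. The main results (Propositions 2–4) are as follows.

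(a) Suppose that the best-effort cost grows at most logarithmically as the SIR tends to zero. Then an explicit $\alpha$ of order $\epsilon^{-1}\log(1/(a_{\min}\epsilon))$ gives each QoS user at least $1-\epsilon$ times its target on **every** feasible channel. On every infeasible channel, it gives at least $1-\epsilon$ times the max-min balanced SIR.

(b) For the logarithmic cost, disjoint user classes and $\epsilon<1-1/e$, a scalar inequality characterizes exactly those $\alpha$ that work on all feasible channels. Under the growth condition in (a), and with some user having no target, the worst-case relative shortfall on feasible channels is $(\log\alpha-\log\log\alpha+c+o(1))/\alpha$, with $c$ explicit.

(c) If the growth condition fails and some user has no target, then no fixed $\alpha$ guarantees any positive fraction of a feasible target.

Section II sets up the model and reviews related work. Section III proves the inequality on which these results rest and constructs networks that attain it. Section IV derives (a)–(c). It also makes the second part of [1, Prop. 4] quantitative, under the weakest possible condition on the zero pattern of $\mathbf V$. Section V lists some numerical values.

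## II. System Model, Assumptions and Definitions

Let $\mathcal K=\{1,\dots,K\}$, $K\ge2$, be the set of users. A *network* is a triple $N=(\mathbf V,\mathbf z,\mathrm P)$ with the following properties.

(A.1) $\mathbf V=(v_{k,l})\ge0$ has zero diagonal and $\mathbf z>0$. The SIR is $\mathrm{SIR}_k(\mathbf p)=p_k/I_k(\mathbf p)$, where $I_k(\mathbf p)=\sum_l v_{k,l}p_l+z_k$.

(A.2) The power set $\mathrm P\subset\mathbb R_+^K$ is compact and convex, and it contains a positive vector. If $0\le\mathbf p'\le\mathbf p\in\mathrm P$, then $\mathbf p'\in\mathrm P$.

Condition (A.2) covers both individual and sum power constraints. We do not assume that $\mathbf V$ is irreducible. The next two conditions describe design choices, which stay fixed while the network varies.

(A.3) $\mathcal A$ and $\mathcal B$ are nonempty, possibly overlapping sets with $\mathcal A\cup\mathcal B=\mathcal K$. Each $k\in\mathcal A$ has a target $\gamma_k>0$ and a weight $a_k>0$. Each $k\in\mathcal B$ has a weight $b_k>0$. Both weight vectors sum to one. We put $a_k=\gamma_k=0$ outside $\mathcal A$, $b_k=0$ outside $\mathcal B$, and $a_{\min}=\min_{k\in\mathcal A}a_k$.

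(A.4) The cost $\psi:\mathbb R_{++}\to\mathbb R$ is continuously differentiable and strictly decreasing, and $\psi(e^x)$ is convex in $x$.

Users in $\mathcal A\setminus\mathcal B$ are called *pure* QoS users. Logarithms are natural, and $x^+=\max\{x,0\}$.

By (A.4), the function $\eta(\sigma):=-\sigma\psi'(\sigma)$ is continuous, positive and nonincreasing. We write
$$\eta(0)=\eta_0:=\lim_{\sigma\to0}\eta(\sigma)\in(0,\infty].$$
The condition $\eta_0<\infty$ means that $\psi(\sigma)=O(\log(1/\sigma))$ as $\sigma\to0$. For example, $\eta_0=1$ for $\psi(\sigma)=-\log\sigma$ and for $\psi(\sigma)=-\log\log(1+\sigma)$. In contrast, $\eta_0=\infty$ for $\psi(\sigma)=\sigma^{-n}$, $n>0$.

*Definition 1:* A vector $\mathbf g\in\mathbb R_+^K$ is *achievable* in $N$ if some $\mathbf q\in\mathrm P$ satisfies $\mathrm{SIR}_j(\mathbf q)\ge g_j$ for all $j$. It is *strictly achievable* if all these inequalities can be made strict, which forces $\mathbf q>0$. The *balanced level* of $N$ is
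$$t(N):=\max_{\mathbf p\in\mathrm P}\min_{k\in\mathcal A}\mathrm{SIR}_k(\mathbf p)/\gamma_k>0.$$
We call $N$ *feasible* if $t(N)\ge1$.

Thus $t\boldsymbol\gamma$ is achievable if and only if $t\le t(N)$. A network counts as feasible even if its targets can be met only by silencing all users outside $\mathcal A$.

### A. Utility-based power control with soft QoS support

Throughout, $\alpha\ge2$ and $\beta:=\alpha-1$. The problem of [1, Eqs. (27)–(28)] is to minimize
$$F_\alpha(\mathbf p)=\sum_{k\in\mathcal A}\frac{a_k}{\beta}\Big(\frac{\mathrm{SIR}_k(\mathbf p)}{\gamma_k}\Big)^{-\beta}+\sum_{k\in\mathcal B}b_k\,\psi(\mathrm{SIR}_k(\mathbf p))\tag{1}$$
over the positive vectors in $\mathrm P$. We denote a minimizer by $\tilde{\mathbf p}$ and write $x_k(\mathbf p):=\mathrm{SIR}_k(\mathbf p)/\gamma_k$ for $k\in\mathcal A$. The following facts are standard [1], [3].

*Observation 1:* $F_\alpha$ is convex in $\log\mathbf p$ and has a minimizer. For $k\in\mathcal A$, the value $x_k(\tilde{\mathbf p})$ is the same for all minimizers.

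*Proof:* Since $\eta\ge\eta(1)$ on $(0,1]$, we have $\psi(0+)=\infty$. As $\mathrm{SIR}_k\le p_k/z_k$, the contribution of user $k$ is bounded below on $\mathrm P$ and tends to infinity as $p_k\to0$. Hence a minimizer exists.

This contribution is a decreasing convex function of $\log\mathrm{SIR}_k$, and it is strictly convex if $k\in\mathcal A$. In turn, $\log\mathrm{SIR}_k$ is concave in $\log\mathbf p$, which proves convexity. The geometric mean of two minimizers lies in $\mathrm P$ by (A.2). It would be strictly better if their values of $x_k$ differed. ■

Define the *marginal weight* of user $k$ by
$$W_k(\sigma):=a_k(\gamma_k/\sigma)^\beta+b_k\eta(\sigma),\qquad\sigma>0,\tag{2}$$
and let $W_k(0)$ be its limit at zero. This function is continuous, positive and nonincreasing. For $\mathbf p>0$, define the interference shares
$$Q_{j,l}:=\frac{v_{j,l}p_l}{I_j(\mathbf p)}\quad(l\in\mathcal K),\qquad Q_{j,0}:=\frac{z_j}{I_j(\mathbf p)},\qquad\text{so that}\quad\sum_{l=0}^KQ_{j,l}=1.\tag{3}$$
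With $w_j=W_j(\mathrm{SIR}_j(\mathbf p))$, differentiation of (1) gives
$$G_l(\mathbf p):=\frac{\partial F_\alpha}{\partial\log p_l}=\sum_{j\in\mathcal K}w_jQ_{j,l}-w_l.\tag{4}$$

*Definition 2:* Let $\mathbf p\in\mathrm P$ be positive. A vector $\mathbf h\in[-1,1]^K$ is *admissible* if $(p_l(1+\tau h_l))_{l\in\mathcal K}\in\mathrm P$ for all small $\tau>0$. Given $\delta\ge0$, we call $\mathbf p$ *$\delta$-stationary* if $\sum_lG_l(\mathbf p)h_l\ge-\delta$ for all admissible $\mathbf h$.

Every minimizer is $0$-stationary. Under individual constraints $p_l\le P_l$, the definition reduces to the stopping test $\sum_{p_l<P_l}|G_l|+\sum_{p_l=P_l}G_l^+\le\delta$.

*Definition 3:* For $k\in\mathcal A$ and $\mathbf g\ge0$ with $g_k>0$, the *worst-case ratio* is
$$X_k(\mathbf g):=\inf\{x_k(\tilde{\mathbf p}):\ N\text{ is a network in which }\mathbf g\text{ is achievable}\}.\tag{5}$$

In particular, $X_k(\boldsymbol\gamma)$ is the fraction of its target that user $k$ is guaranteed on all feasible networks.

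### B. Related work

The penalty in (1) belongs to the $\alpha$-fair family of Mo and Walrand [4]. For linear packing constraints, Marašević, Stein and Zussman [5] quantify the approach to max-min fairness, with a threshold on $\alpha$ that involves the range of the constraint coefficients. Allybokus *et al.* [6] obtain lower bounds on $\alpha$-fair rates by testing the optimality condition against allocations that serve a single user. Both papers use a convex rate region and a common $\alpha$ for all users. Neither property holds here.

In logarithmic variables, (1) is an exponential penalty function. Such functions have been studied in connection with multiplier methods [7] and the limit of the minimizers [8], [9]. Those convergence results concern a fixed program, whereas (5) ranges over a noncompact family of programs.

The closest tool to ours is the log-convexity of the SIR region [3], which is related to the Friedland–Karlin inequality [10]. At a minimizer with SIRs $\sigma_j$, it yields $\sum_jw_j\log(g_j/\sigma_j)\le0$ for every achievable $\mathbf g$. This says nothing once a single $g_j$ vanishes, as it does for a user without a target. Lemma 1 below remains informative in that case. Its proof uses two classical devices: the normalization (3) to a stochastic matrix, and truncation at a constant, as in the potential theory of Markov chains. We are not aware of an earlier statement of the lemma or of an earlier evaluation of (5).

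## III. The Worst-Case SIR of a QoS User

### A. A comparison inequality

The first lemma bounds the weighted shortfall of one user by the weighted surpluses of the others. Each relative surplus is at most one, and no channel parameter appears.

*Lemma 1:* Let $\mathbf p$ be $\delta$-stationary, and put $\sigma_j=\mathrm{SIR}_j(\mathbf p)$ and $w_j=W_j(\sigma_j)$. If $\mathbf g$ is achievable and $g_k>0$, then
$$w_k\Big(1-\frac{\sigma_k}{g_k}\Big)\le\delta+\sum_{j\ne k}w_j\Big(1-\frac{g_j}{\sigma_j}\Big)^+.\tag{6}$$

*Proof:* Let $\mathbf q\in\mathrm P$ achieve $\mathbf g$. Put $r_l=q_l/p_l$ for $l\in\mathcal K$, and $r_0=1$. Since $g_k>0$, we have $r_k>0$. Define
$$\rho_l:=\min\{r_l/r_k,\,1\},\qquad h_l:=\rho_l-\rho_0,\qquad 0\le l\le K.$$

We first show that $\mathbf h=(h_1,\dots,h_K)$ is admissible. Clearly $|h_l|\le1$. If $r_k\le1$, then $\rho_0=1$ and $\mathbf h\le0$, so (A.2) applies. If $r_k>1$, then $h_l\le(r_l-1)/r_k$. For $0<\tau\le1$, this gives
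$$0\le p_l(1+\tau h_l)\le(1-\tau/r_k)\,p_l+(\tau/r_k)\,q_l,$$
and (A.2) applies again.

Let $\bar\rho_j:=\sum_{l=0}^KQ_{j,l}\rho_l\in[0,1]$. By (3), (4) and $h_0=0$,
$$-\delta\le\sum_{l\in\mathcal K}G_lh_l=\sum_{j\in\mathcal K}w_j\Big(\sum_{l=0}^KQ_{j,l}h_l-h_j\Big)=\sum_{j\in\mathcal K}w_j(\bar\rho_j-\rho_j).\tag{7}$$
If $g_j>0$, then $I_j(\mathbf q)\le q_j/g_j$, and therefore
$$\bar\rho_j\le\frac1{r_k}\sum_{l=0}^KQ_{j,l}r_l=\frac{I_j(\mathbf q)}{r_kI_j(\mathbf p)}\le\frac{r_j}{r_k}\cdot\frac{\sigma_j}{g_j}.\tag{8}$$

For $j=k$, we have $\rho_k=1$, so (8) gives $\bar\rho_k-\rho_k\le\sigma_k/g_k-1$.

For $j\ne k$, put $y_j=\min\{g_j/\sigma_j,1\}$. Then $y_j\bar\rho_j\le r_j/r_k$, by (8) if $g_j>0$ and trivially otherwise. Also $y_j\bar\rho_j\le1$. Hence $y_j\bar\rho_j\le\rho_j$, and
$$\bar\rho_j-\rho_j\le(1-y_j)\bar\rho_j\le(1-g_j/\sigma_j)^+.$$
Inserting these bounds into (7) proves (6). ■

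### B. Star networks

The next lemma provides a converse. It uses networks in which one user, the hub, is coupled to all others, and there is no further interference.

*Lemma 2:* Let $k\in\mathcal K$, $\boldsymbol\sigma>0$ and $w_j=W_j(\sigma_j)$. Let $f_j\in(0,w_j]$, $j\ne k$, satisfy $\sum_{j\ne k}f_j<w_k$. Then there is a network with irreducible $\mathbf V$ and $\mathrm P=[0,1]^K$ that has the following properties.

(a) The vector $\mathbf p=\mathbf 1$ minimizes (1), and its SIR vector is $\boldsymbol\sigma$.

(b) A vector $\mathbf g\ge0$ with $g_k>0$ and $g_j<\sigma_j$ for $j\ne k$ is achievable if
$$w_k\Big(1-\frac{\sigma_k}{g_k}\Big)\le\sum_{j\ne k}f_j\Big(1-\frac{g_j}{\sigma_j}\Big).\tag{9}$$
It is strictly achievable if (9) is strict.

*Proof:* Choose any $\theta\in(0,1)$ with $\theta\sum_{j\ne k}w_j\le w_k$. For $j\ne k$, put
$$v_{j,k}=\frac{\theta}{\sigma_j},\qquad z_j=\frac{1-\theta}{\sigma_j},\qquad v_{k,j}=\frac{f_j}{w_k\sigma_k}.$$
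Let all other gains vanish, and put $z_k=\sigma_k^{-1}(1-\sum_{j\ne k}f_j/w_k)>0$. Then $\mathbf V$ is irreducible and $I_j(\mathbf 1)=1/\sigma_j$ for every $j$.

By (4), $G_j(\mathbf 1)=f_j-w_j\le0$ for $j\ne k$, and $G_k(\mathbf 1)=\theta\sum_{j\ne k}w_j-w_k\le0$. Since $\log\mathbf p\le0$ on $\mathrm P$, convexity in $\log\mathbf p$ proves (a).

For (b), take $q_k=1$ and $q_j=g_j/\sigma_j<1$ for $j\ne k$. Then $\mathrm{SIR}_j(\mathbf q)=g_j$ for $j\ne k$, and
$$\frac{\sigma_k}{\mathrm{SIR}_k(\mathbf q)}=1-\sum_{j\ne k}\frac{f_j}{w_k}\Big(1-\frac{g_j}{\sigma_j}\Big)\le\frac{\sigma_k}{g_k}$$
by (9). If (9) is strict, a small increase of all $q_j$, $j\ne k$, makes every SIR inequality strict. ■

### C. The worst-case ratio

Fix $k\in\mathcal A$ and $\mathbf g\ge0$ with $g_k>0$. Put
$$\Phi(\sigma):=W_k(\sigma)\Big(1-\frac\sigma{g_k}\Big),\qquad R:=\sum_{j\ne k}\ \sup_{\sigma>g_j}W_j(\sigma)\Big(1-\frac{g_j}\sigma\Big)>0.\tag{10}$$
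On $(0,g_k]$, the function $\Phi$ decreases strictly and continuously from $\infty$ to $0$. So if $R<\infty$, the equation $\Phi(\sigma)=R$ has a unique root $\sigma^*\in(0,g_k)$.

*Proposition 1:* Suppose that $R<\infty$. Then $X_k(\mathbf g)\ge\sigma^*/\gamma_k$. Equality holds if
$$\sum_{j\ne k}W_j(g_j)<W_k(\sigma^*).\tag{11}$$
In that case, the infimum (5) is unchanged when restricted to irreducible networks with individual power constraints in which $\mathbf g$ is strictly achievable.

*Proof:* At a minimizer, Lemma 1 gives $\Phi(\mathrm{SIR}_k(\tilde{\mathbf p}))\le R$. Hence $\mathrm{SIR}_k(\tilde{\mathbf p})\ge\sigma^*$.

Now assume (11). Take $\sigma_k\in(\sigma^*,g_k)$ so close to $\sigma^*$ that (11) also holds with $\sigma_k$ in place of $\sigma^*$. Since $\Phi(\sigma_k)<R$, there are $\sigma_j>g_j$, $j\neq k$, such that
$$\Phi(\sigma_k)<\sum_{j\ne k}W_j(\sigma_j)(1-g_j/\sigma_j).$$
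Put $f_j=W_j(\sigma_j)\le W_j(g_j)$. Lemma 2 then applies, with (9) strict, and gives a network with $x_k(\tilde{\mathbf p})=\sigma_k/\gamma_k$. Let $\sigma_k\downarrow\sigma^*$. ■

To evaluate $R$, we use the constant
$$c_\beta:=\max_{0\le y\le1}y^\beta(1-y)=\frac{\beta^\beta}{(\beta+1)^{\beta+1}}\le\min\Big\{\frac14,\frac1{e\beta}\Big\}.$$
The maximum is attained at $y=\beta/(\beta+1)$.

Proposition 1 already contains the first part of [1, Prop. 4], for every $\psi$ and with a rate. Indeed, let $\mathbf q>0$ meet the targets. Take $g_j=\gamma_j$ on $\mathcal A$ and $g_j=\mathrm{SIR}_j(\mathbf q)>0$ elsewhere. Then $\xi=\sigma^*/\gamma_k$ satisfies
$$a_k\xi^{-\beta}(1-\xi)\le R\le\tfrac14+\sum_{j\in\mathcal B}b_j\eta(g_j).$$
The right-hand side does not depend on $\beta$. The left-hand side exceeds $a_k\log\beta$ if $1-\xi>(\log\beta)/\beta$. Hence $x_k(\tilde{\mathbf p})\ge1-(\log\beta)/\beta$ for all large $\beta$.

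## IV. Soft QoS Support on All Channels

### A. A channel-independent choice of $\alpha$

For $t>0$, let $\Lambda(t):=\sum_{j\in\mathcal B}b_j\eta(t\gamma_j)$. Note that $\Lambda(t)\le\eta_0$.

*Proposition 2:* Let $N$ be any network, let $0<t\le t(N)$, and let $\mathbf p$ be $\delta$-stationary. Then $x_k=x_k(\mathbf p)$ satisfies
$$a_kx_k^{-\beta}\Big(1-\frac{x_k}t\Big)\le\delta+\Lambda(t)+(1-a_k)c_\beta t^{-\beta},\qquad k\in\mathcal A.\tag{12}$$
In particular, suppose that $\eta_0<\infty$, $\epsilon\in(0,1)$ and
$$\alpha\ge\max\Big\{2,\ 1+\frac1\epsilon\log\frac{\eta_0+\delta+1/4}{a_{\min}\,\epsilon}\Big\}.\tag{13}$$
Then, in every network, every $\delta$-stationary $\mathbf p$ satisfies
$$\min_{k\in\mathcal A}x_k(\mathbf p)\ge(1-\epsilon)\min\{1,t(N)\}.\tag{14}$$

*Proof:* Inequality (12) is trivial if $x_k\ge t$. Otherwise, apply Lemma 1 with $\mathbf g=t\boldsymbol\gamma$. The left-hand side of (6) is at least that of (12). On the right-hand side, only users with $\sigma_j>g_j$ contribute. For such a user, with $y=g_j/\sigma_j$,
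$$w_j(1-y)=a_jt^{-\beta}y^\beta(1-y)+b_j\eta(\sigma_j)(1-y)\le a_jt^{-\beta}c_\beta+b_j\eta(t\gamma_j).$$
Summing over $j\ne k$ proves (12).

Now take $t=\min\{1,t(N)\}$ and put $u=x_k/t$. Multiplying (12) by $t^\beta\le1$ gives
$$a_ku^{-\beta}(1-u)\le\delta+\eta_0+1/4.$$
If $u<1-\epsilon$, the left-hand side exceeds $a_{\min}\,\epsilon\,e^{\epsilon\beta}$. This contradicts (13). ■

The choice (13) does not involve the gains, the noise, the power constraints, the targets or the number of best-effort users. On an infeasible network, no power vector achieves $\min_kx_k>t(N)$, so (14) is within a factor $1-\epsilon$ of the optimum there.

The stopping tolerance $\delta$ enters (13) only through a logarithm and need not be small. An iterative method, such as the distributed algorithm of [1, Sec. IV-D], may therefore be stopped at $\delta=1$ for every $\epsilon$, as far as (14) is concerned.

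Under any fading distribution, the probability that some QoS user falls below $(1-\epsilon)\gamma_k$ is at most the probability that the network is infeasible. If (1) is run with the targets $\boldsymbol\gamma/(1-\epsilon)$, the original targets are met in full whenever $t(N)\ge1/(1-\epsilon)$.

### B. The exact guarantee for the logarithmic cost

*Proposition 3:* Let $\psi(\sigma)=-\log\sigma$, $\mathcal A\cap\mathcal B=\emptyset$, $k\in\mathcal A$ and $t\ge1$. Let $\xi$ be the unique root in $(0,t)$ of
$$a_k\xi^{-\beta}(1-\xi/t)=1+(1-a_k)c_\beta t^{-\beta}.\tag{15}$$
Then
$$\xi\le X_k(t\boldsymbol\gamma)\le\max\{\xi,1/e\}.$$
If $\xi\ge1/e$, the value $X_k(t\boldsymbol\gamma)=\xi$ is attained by an irreducible network with individual power constraints. Consequently, for $0<\epsilon<1-1/e$, we have $x_k(\tilde{\mathbf p})\ge1-\epsilon$ on all feasible networks **if and only if**
$$a_k\,\epsilon\,(1-\epsilon)^{-\beta}\ge1+(1-a_k)c_\beta.\tag{16}$$

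*Proof:* Here $\eta\equiv1$, and the right-hand side of (15) equals the quantity $R$ of (10) for $\mathbf g=t\boldsymbol\gamma$. Proposition 1 gives the lower bound.

For the upper bound, put $x=\max\{\xi,1/e\}<t$ and choose
$$\sigma_k=x\gamma_k,\qquad\sigma_j=t\gamma_j(1+1/\beta)\quad(j\in\mathcal A\setminus\{k\}),\qquad\sigma_j=1\quad(j\in\mathcal B).$$
With $w_j=W_j(\sigma_j)$ and $y_j=g_j/\sigma_j$, we have
$$\sum_{j\ne k}w_j(1-y_j)=R,\qquad\sum_{j\ne k}w_jy_j=(1-a_k)\,t^{-\beta}\Big(\frac\beta{\beta+1}\Big)^{\beta+1}<\frac1{et}.$$
Let $\lambda=w_k(1-x/t)/R$. Then $0<\lambda\le1$ because $\xi\le x<t$, and $\lambda<w_k$ because $R\ge1$. The numbers $f_j=\lambda w_j$ satisfy (9) with equality. Moreover,
$$\sum_{j\ne k}f_j=\lambda R+\lambda\sum_{j\ne k}w_jy_j<w_k\Big(1-\frac xt\Big)+\frac{w_k}{et}\le w_k.$$
Lemma 2 now gives a network in which $t\boldsymbol\gamma$ is achievable and $x_k(\tilde{\mathbf p})=x$.

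Finally, let $t=1$ and $1-\epsilon>1/e$. The two bounds show that $X_k(\boldsymbol\gamma)\ge1-\epsilon$ if and only if $\xi\ge1-\epsilon$. Since the left-hand side of (15) is decreasing in $\xi$, this is equivalent to (16). ■

For fixed weights, the threshold given by (16) is asymptotically equal to (13) as $\epsilon\to0$. Thus the leading constant in (13) cannot be improved.

### C. General best-effort costs

The next result identifies the costs that allow a channel-independent guarantee and gives the exact rate.

*Proposition 4:* Let $k\in\mathcal A$.

(a) If $\eta_0=\infty$ and $\mathcal B\setminus\mathcal A\ne\emptyset$, then $X_k(t\boldsymbol\gamma)=0$ for all $\alpha\ge2$ and $t>0$. This remains true if (5) is restricted to irreducible networks with individual power constraints in which $t\boldsymbol\gamma$ is strictly achievable.

(b) In all other cases, $X_k(\boldsymbol\gamma)\to1$ as $\alpha\to\infty$. If in addition $\mathcal B\ne\{k\}$, then
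$$H_k:=\sum_{j\in\mathcal B\setminus\{k\}}b_j\sup_{\sigma>\gamma_j}\eta(\sigma)\Big(1-\frac{\gamma_j}\sigma\Big)$$
is positive and finite, the bound of Proposition 1 with $\mathbf g=\boldsymbol\gamma$ is exact for all large $\alpha$, and
$$X_k(\boldsymbol\gamma)=1-\frac{\log\beta-\log\log\beta+\log(H_k/a_k)+o(1)}{\beta}.\tag{17}$$

If $\mathcal A$ and $\mathcal B$ are disjoint, then simply $H_k=\eta_0$.

*Proof:* (a) Fix $x\in(0,t)$ and $l\in\mathcal B\setminus\mathcal A$. Put $\sigma_k=x\gamma_k$, and $\sigma_j=t\gamma_j+1$ for $j\notin\{k,l\}$. Since $\eta_0=\infty$, we can choose $\sigma_l>0$ so small that $w_l\ge w_k$.

Let $f_l=(1-x/(2t))w_k$. Choose the remaining $f_j\in(0,w_j]$ with sum less than $xw_k/(2t)$. Then $\sum_{j\neq k}f_j<w_k$. For $\mathbf g=t\boldsymbol\gamma$ we have $g_l=0$, so the right-hand side of (9) is at least $f_l>w_k(1-x/t)$. Lemma 2 gives a network of the required kind with $x_k(\tilde{\mathbf p})=x$. Let $x\to0$.

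(b) Now $\Lambda(1)<\infty$ and $0\le H_k\le\Lambda(1)$, with $H_k>0$ unless $\mathcal B=\{k\}$. For $\mathbf g=\boldsymbol\gamma$, the quantity $R$ in (10) satisfies $H_k\le R\le H_k+c_\beta$. The number $\xi=\sigma^*/\gamma_k\in(0,1)$ solves
$$\big(a_k\xi^{-\beta}+b_k\eta(\gamma_k\xi)\big)(1-\xi)=R.$$
Since $R$ is bounded, $\xi\to1$ as $\beta\to\infty$. By Proposition 1, $X_k(\boldsymbol\gamma)\ge\xi$. Also $X_k(\boldsymbol\gamma)\le1$, as is seen from a network with $\mathbf V=0$, $\mathrm P=[0,1]^K$ and $z_j=1/\gamma_j$ on $\mathcal A$. This proves the first claim.

Suppose that $H_k>0$. Then $W_k(\sigma^*)=R/(1-\xi)\to\infty$, whereas $\sum_{j\ne k}W_j(\gamma_j)\le1+\Lambda(1)$. So (11) holds for all large $\alpha$, and then $X_k(\boldsymbol\gamma)=\xi$.

Write $\xi=e^{-u/\beta}$, where $u/\beta\to0$. Since $b_k\eta(\gamma_k\xi)(1-\xi)\to0$ and $R\to H_k$, the equation for $\xi$ becomes
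$$ue^u=(\beta H_k/a_k)(1+o(1)).$$
Thus $u+\log u=\log\beta+\log(H_k/a_k)+o(1)$. This implies $u\sim\log\beta$, and hence $\log u=\log\log\beta+o(1)$. Finally, $1-\xi=u/\beta+O(u^2/\beta^2)=(u+o(1))/\beta$, which proves (17). ■

Both $-\log\sigma$ and $\sigma^{-n}$ are listed as costs in [1]. They obey the same limit statement on each fixed channel. If some user has no target, however, only the first permits $\alpha$ to be chosen without knowledge of the channel.

### D. The excess SIR of pure QoS users

We turn to the second part of [1, Prop. 4]. Let $k\in\mathcal A\setminus\mathcal B$. A *path from $k$ to $\mathcal B$* is a sequence $k=k_0,k_1,\dots,k_d$ with $v_{k_i,k_{i-1}}>0$ for all $i$, in which $k_d$ is the only member of $\mathcal B$. Such a path exists whenever $\mathbf V$ is irreducible.

Let $\bar I_j$ and $\bar p_j$ be the maxima of $I_j(\mathbf p)$ and $p_j$ over $\mathrm P$. Put $\mu_j=b_j\eta(\bar p_j/z_j)$ for $j\in\mathcal B$, and $\mu_j=a_j$ otherwise.

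*Proposition 5:* Let $k\in\mathcal A\setminus\mathcal B$.

(a) In any network, feasible or not, every path from $k$ to $\mathcal B$ gives
$$x_k(\tilde{\mathbf p})\le\max\{1,D\}^{1/\alpha},\qquad D:=\max_{1\le m\le d}\frac{a_k\bar I_{k_m}}{\mu_{k_m}z_k\prod_{i=1}^m\gamma_{k_{i-1}}v_{k_i,k_{i-1}}}.\tag{18}$$
The constant $D$ does not depend on $\alpha$, so $x_k(\tilde{\mathbf p})\le1+O(1/\alpha)$.

(b) For every zero pattern of $\mathbf V$ that contains no path from $k$ to $\mathcal B$, there is a feasible network with this pattern such that $\liminf_{\alpha\to\infty}x_k(\tilde{\mathbf p})\ge2$.

*Proof:* All quantities are evaluated at $\tilde{\mathbf p}$.

(a) Lowering a single power is admissible, so $G_l\le0$ for all $l$. By (4), $w_l\ge w_jQ_{j,l}$ for all $j$ and $l$.

Assume that $x_k>1$. Let $m\ge1$ be the first index such that $k_m\in\mathcal B$ or $x_{k_m}\le1$. In both cases, $w_{k_m}\ge\mu_{k_m}$. Using $Q_{j,l}=v_{j,l}\,\mathrm{SIR}_l\,I_l/I_j$ and $x_{k_i}>1$ for $i<m$, we obtain
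$$a_kx_k^{-\beta}=w_k\ge w_{k_m}\prod_{i=1}^mQ_{k_i,k_{i-1}}\ge\mu_{k_m}\,x_k\,\frac{I_k}{I_{k_m}}\prod_{i=1}^m\gamma_{k_{i-1}}v_{k_i,k_{i-1}}.$$
Since $I_k\ge z_k$ and $I_{k_m}\le\bar I_{k_m}$, it follows that $x_k^\alpha\le D$.

(b) Let $\mathrm P=[0,1]^K$. Choose the nonzero gains and the noise so small that $\gamma_j\bar I_j\le1/2$ for all $j\in\mathcal A$. Then $\mathbf p=\mathbf 1$ meets all targets.

Let $\mathcal C$ be the smallest set that contains $k$ and contains $l$ whenever $j\in\mathcal C$ and $v_{l,j}>0$. By assumption, $\mathcal C\subseteq\mathcal A\setminus\mathcal B$. Consider $j\in\mathcal C$. If $\tilde p_j<1$, then $G_j=0$, so $w_j=\sum_{l\in\mathcal C}w_lQ_{l,j}$. If $\tilde p_j=1$, then $x_j\ge2$, so $w_j\le a_j2^{-\beta}$. Summing over $\mathcal C$ and using (3), we get
$$\sum_{j\in\mathcal C}w_j\le\sum_{l\in\mathcal C}w_l(1-Q_{l,0})+2^{-\beta}.$$
Hence $w_kQ_{k,0}\le2^{-\beta}$, which yields $x_k\ge2(a_kz_k/\bar I_k)^{1/\beta}$. ■

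Unlike the shortfall, the excess has no channel-independent bound. Take $\mathcal A=\{1\}$, $\mathcal B=\{2\}$, $\psi=-\log$ and any $x>1$. Apply Lemma 2 with hub $2$, $\sigma_1=x\gamma_1$, $\sigma_2=1$ and $f_1=w_1=x^{-\beta}<1=w_2$. The resulting network is feasible and irreducible, and $x_1(\tilde{\mathbf p})=x$. Its constant in (18) is $D=x^\alpha/(1-\theta)$. Since $\theta$ can be arbitrarily small, (18) is sharp.

### E. A two-sided guarantee

Although the excess of a minimizer depends on the channel, it can be removed afterwards by the power control iteration of Foschini and Miljanic [11], in the constrained form analyzed by Yates [12]. Start from $\mathbf p(0)=\tilde{\mathbf p}$, keep the powers in $\mathcal B$ fixed, and let
$$p_j(n+1)=\min\{\tilde p_j,\ \gamma_jI_j(\mathbf p(n))\},\qquad j\in\mathcal A\setminus\mathcal B.\tag{19}$$
Each user needs only its own interference measurement.

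*Corollary 1:* Suppose that $\eta_0<\infty$ and that (13) holds with $\delta=0$. In every feasible network, (19) converges to a positive $\hat{\mathbf p}\in\mathrm P$ with
$$x_k(\hat{\mathbf p})\ge1-\epsilon\quad(k\in\mathcal A),\qquad x_k(\hat{\mathbf p})\le1\quad(k\in\mathcal A\setminus\mathcal B).$$
Moreover, for every positive $\mathbf q\in\mathrm P$ that meets all targets,
$$\sum_{k\in\mathcal B}b_k\psi(\mathrm{SIR}_k(\hat{\mathbf p}))\le\sum_{k\in\mathcal B}b_k\psi(\mathrm{SIR}_k(\mathbf q))+\frac1\beta.$$

*Proof:* The map in (19) is continuous and monotone, and $\mathbf p(1)\le\mathbf p(0)$. So the iterates decrease to a fixed point $\hat{\mathbf p}\le\tilde{\mathbf p}$. It is positive because $\mathbf z>0$, and it lies in $\mathrm P$ by (A.2).

Any user with $\hat p_j=\tilde p_j$ has $\mathrm{SIR}_j(\hat{\mathbf p})\ge\mathrm{SIR}_j(\tilde{\mathbf p})$. Every other user belongs to $\mathcal A\setminus\mathcal B$ and has $x_j(\hat{\mathbf p})=1$. Together with (14), this gives the lower bound. The upper bound follows from $\hat p_j\le\gamma_jI_j(\hat{\mathbf p})$ on $\mathcal A\setminus\mathcal B$.

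The last claim is the usual penalty estimate. The first sum in (1) is positive at $\tilde{\mathbf p}$ and at most $1/\beta$ at $\mathbf q$, and $F_\alpha(\tilde{\mathbf p})\le F_\alpha(\mathbf q)$. Passing from $\tilde{\mathbf p}$ to $\hat{\mathbf p}$ lowers no SIR in $\mathcal B$. ■

For $\hat{\mathbf p}$, both conclusions of [1, Prop. 4] thus hold with a single $\alpha$ on all feasible networks, without irreducibility.

## V. Numerical Results

Consider $\psi=-\log$, disjoint user classes and equal weights $a_k=1/|\mathcal A|$. The table lists the smallest integer $\alpha$ that satisfies (16).

| Number of QoS users | $\epsilon=0.2$ | $\epsilon=0.1$ | $\epsilon=0.05$ |
|---|---|---|---|
| 1 | 9 | 23 | 60 |
| 8 | 18 | 43 | 101 |
| 100 | 29 | 67 | 150 |

For example, with eight QoS users and any positive number of best-effort users, $\alpha=43$ delivers 90% of each target on every feasible network. With $\alpha=42$, this fails on some feasible star network.

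## VI. Conclusions

Under linear interference, the penalty parameter of soft QoS support can be chosen without knowing the channel, provided that the best-effort cost grows at most logarithmically at zero SIR. This condition is necessary as soon as some user has no target. Star networks are extremal, and they determine the worst-case shortfall exactly under the conditions of Propositions 1, 3 and 4. The excess SIR is at most $O(1/\alpha)$ when an interference path leads to a best-effort user, but the constant must depend on the channel.

We have not determined the exact worst case in Proposition 3 when $\xi<1/e$, and we do not claim that the bound for infeasible networks is sharp. Our results concern minimizers and approximately stationary points, and they do not bound the number of iterations needed to reach them.

## References

[1] S. Stańczak, A. Feistel, H. Boche, and M. Wiczanowski, "Towards efficient and fair resource allocation in wireless networks," in *Proc. WiOpt*, Berlin, Germany, 2008.

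[2] S. Stańczak, A. Feistel, M. Wiczanowski, and H. Boche, "Utility-based power control with QoS support," *Wireless Networks*, vol. 16, no. 6, pp. 1691–1705, 2010.

[3] S. Stańczak, M. Wiczanowski, and H. Boche, *Resource Allocation in Wireless Networks: Theory and Algorithms*, LNCS 4000. Springer, 2006.

[4] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, vol. 8, no. 5, pp. 556–567, 2000.

[5] J. Marašević, C. Stein, and G. Zussman, "A fast distributed stateless algorithm for $\alpha$-fair packing problems," arXiv:1502.03372.

[6] Z. Allybokus, K. Avrachenkov, J. Leguay, and L. Maggi, "Lower bounds for the fair resource allocation problem," in *Proc. IFIP Performance*, 2017, arXiv:1802.02932.

[7] P. Tseng and D. P. Bertsekas, "On the convergence of the exponential multiplier method for convex programming," *Math. Programming*, vol. 60, pp. 1–19, 1993.

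[8] R. Cominetti and J. San Martín, "Asymptotic analysis of the exponential penalty trajectory in linear programming," *Math. Programming*, vol. 67, pp. 169–187, 1994.

[9] F. Alvarez, "Absolute minimizer in convex programming by exponential penalty," *J. Convex Analysis*, vol. 7, no. 1, pp. 197–202, 2000.

[10] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Math. J.*, vol. 42, no. 3, pp. 459–490, 1975.

[11] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, no. 4, pp. 641–646, 1993.

[12] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Select. Areas Commun.*, vol. 13, no. 7, pp. 1341–1347, 1995.
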